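# Exact TAP free energy at all temperatures for Ising models with slowly varying Hadamard couplings

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compute the free energy at every temperature of randomly signed Hadamard Ising models whose eigenvalues vary slowly with the Walsh frequency. The limiting spectrum may be any compactly supported law other than a point mass, and the external field is zero or points along a binary top eigenvector. The answer is a one-dimensional maximum of the rotation invariant Thouless–Anderson–Palmer (TAP) free energy. For eigenvalues $\pm\beta$ and zero field, the replica-symmetric prediction is exact up to an explicit first-order transition and false beyond it, although the de Almeida–Thouless (AT) criterion always holds. The same theorem solves the fully frustrated hypercube at zero field along the dimensions $4^r$. Uniformly shuffled eigenvalues are not covered.

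## I. Introduction

For rotation invariant couplings, the TAP equations [1] depend on the coupling matrix only through its action on the magnetizations and the R-transform of its spectrum [2, 3]. Çakmak and Opper [4] solve these equations by a memory-free iteration whose large-system dynamics converges under the AT criterion. They also observed that their theory describes a matrix with far less randomness, whose eigenvectors form a randomly signed Hadamard matrix. This universality of the *dynamics* has since been proved [5–7]. It leaves open whether TAP theory describes the *equilibrium* of such a structured model, and down to which temperature.

The question goes back to the fully frustrated hypercube [8] and the sine model [9]. These deterministic systems appear to follow the random orthogonal model until they crystallize. Parisi and Potters [2] resummed the high-temperature expansion and found the optimum of the resulting TAP functional for matrices with a binary top eigenvector. Related infinite-dimensional lattice models were treated by the replica method in [10].

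Rigorous results for Haar eigenvectors include the free energy and the TAP equations at high temperature [11]. A recent preprint gives the free energy at all temperatures [12]. For deterministic or sign-randomized matrices, the best result we know is that of Fan, Misiakiewicz, Wang and Wen [13], which requires $\|J\|<1/2$. The all-temperature theory of [14] requires $\operatorname{tr}J^2=o(N)$, so that the Onsager term vanishes.

In this paper we prove the formula of Parisi and Potters at all temperatures, for general spectra, for a class of *slowly varying* matrices. The class contains the fully frustrated hypercube. By a comparison argument, the result also covers Hadamard models whose eigenvalues are sorted by Hamming weight within blocks of diverging size. For the balanced spectrum $\pm\beta$ simulated in [4], and zero field, the replica-symmetric value is correct exactly for $\beta\le\beta_c$, where numerically $\beta_c\approx5.63$. To our knowledge, this is the first all-temperature solution of a deterministic model of this family. The main new tools are a dimension-free linear response theorem and an interpolation between concave functions of the covariance matrix.

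Section II defines the models and Section III states the results. Section IV presents the linear response theorem, and Section V the interpolation. Section VI gives an outlook. The longer derivations are in the Appendices.

## II. Ising models with slowly varying couplings

For a symmetric matrix $J$, a pattern $s^*\in\{\pm1\}^N$ and $h\ge0$, let
$$F_N=\frac1N\log\sum_{s\in\{\pm1\}^N}\exp\Big(\tfrac12s^\top Js+h\,s^*\!\cdot s\Big).$$
The inverse temperature is absorbed in $J$. We write $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_1$ for the operator, Frobenius and trace norms, and $\langle\cdot,\cdot\rangle$ for the Frobenius inner product. Scalars are identified with multiples of the identity.

Give each site $i$ a label $x(i)\in\{0,1\}^d$. Labels may repeat. For $a\le d$, put $\Gamma_a=\operatorname{diag}((-1)^{x_a(i)})$ and
$$M_a=\tfrac12(M-\Gamma_aM\Gamma_a),\qquad \mathcal LM=\sum_aM_a,\qquad \mathcal D(M)=\sum_a\|M_a\|_2^2 .$$
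Thus $M_a$ is the part of $M$ that crosses the $a$th cut, and $\mathcal L$ multiplies $M_{ij}$ by the Hamming distance between the labels. The map $T_\varepsilon=e^{-\varepsilon\mathcal L}$ is an average of conjugations by products of the $\Gamma_a$. It satisfies
$$\|T_\varepsilon M-M\|_2^2\le\varepsilon\mathcal D(M),\qquad \mathcal D(T_\varepsilon M)\le\|M\|_2^2/\varepsilon. \tag{1}$$
The limit $T_\infty$ keeps only the entries between equal labels.

Let $\mu$ be a compactly supported law that is not a point mass, and let $\lambda=\max\operatorname{supp}\mu$.

**Definition.** A sequence $J=J_N$ is *slowly varying with spectrum $\mu$* if, for some labels with $d\to\infty$:

1. $\|J\|=O(1)$ and $\max_a\|J_a\|=O(d^{-1/2})$;
2. $\|T_\infty g(J)-\int g\,d\mu\|_2^2=o(N)$ for every continuous $g$;
3. the largest eigenvalue of $J$ tends to $\lambda$.

### A. Randomly signed Hadamard models

Let $N=2^n$, let $H$ be the Sylvester–Hadamard matrix, and let $Z$ be any diagonal sign matrix. As in [4], set
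$$J=\tfrac1N\,ZHDHZ .$$
Choose $d\le n$ with $d\to\infty$, and write the frequencies as $(k,k')\in\{0,1\}^d\times\{0,1\}^{n-d}$. Let $\varphi$ be a nondecreasing function that maps the standard normal law to $\mu$. For arbitrary signs $\epsilon_{k'}$, we take the diagonal entries
$$D(k,k')=\varphi\Big(\epsilon_{k'}\,d^{-1/2}\sum_{a\le d}(-1)^{k_a}\Big). \tag{2}$$

For $d=n$, the eigenvalues are sorted by Hamming weight. A more random example has $\varphi=\beta\operatorname{sgn}$, odd $d=o(n)$ and independent fair signs $\epsilon_{k'}$. Then every eigenvalue is $\pm\beta$ with equal probability, different blocks are independent, and with high probability all $|J_{ij}|\le N^{-1/2+o(1)}$. The block size $2^d$ may grow arbitrarily slowly.

### B. The fully frustrated hypercube

Let $A$ be a signed adjacency matrix of $\{0,1\}^d$ in which the product of the signs around every square is $-1$. Put $J=\beta A/\sqrt d$ and label each site by itself. Then $J^2=\beta^2$, the diagonal of $J$ vanishes, and $\|J_a\|=\beta/\sqrt d$. Hence $J$ is slowly varying with spectrum $\frac12(\delta_\beta+\delta_{-\beta})$.

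## III. The TAP free energy

Let $S(m)$ be the entropy of a spin with mean $m$. Define $\psi(0)=0$ and
$$\psi(v)=\frac12\sup_{L>0}\Big[1+\log v-Lv+\int\log(L+\lambda-x)\,\mu(dx)\Big],$$
$$\Phi(h,\kappa)=\max_{0\le m\le1}\Big[S(m)+hm-\psi(1-m^2)-\tfrac\kappa2(1-m^2)\Big].$$
Let $\mathrm G$ be the Green function of $\mu$, and $\mathrm R(v)=\mathrm G^{-1}(v)-1/v$ its R-transform. We continue $\mathrm R$ as $\lambda-1/v$ for $v\ge\mathrm G(\lambda+)$. Then $2\psi'=\lambda-\mathrm R$, and therefore
$$f(h):=\frac\lambda2+\Phi(h,0)=\max_{0\le m\le1}\Big[S(m)+hm+\frac{\lambda m^2}2+\frac12\int_0^{1-m^2}\!\mathrm R(v)\,dv\Big]. \tag{3}$$

**Theorem.** Let $J$ be slowly varying with spectrum $\mu$.

(a) For all $h\ge0$ and all $s^*$, we have $\limsup F_N\le f(h)$.

(b) If $s^{*\top}Js^*=\lambda N+o(N)$, then $F_N\to f(h)$ for all $h\ge0$. If also $h>0$ and (3) has a unique maximizer $m_*$, then the Gibbs magnetizations satisfy $|\mathbb E[s]-m_*s^*|^2=o(N)$.

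(c) If $h=0$ and $m=0$ is the unique maximizer in (3), then $F_N\to f(0)$, with no assumption on binary eigenvectors.

The stationarity condition in (3) reads
$$m=\tanh\big(h+\lambda m-\mathrm R(1-m^2)\,m\big).$$
This is the TAP equation for the vector $ms^*$.

**Corollary 1.** For the Hadamard model (2) at zero field, $F_N\to f(0)$, for every choice of $Z$ and $\epsilon$.

For the two-point spectrum $\mu=\rho\delta_\beta+(1-\rho)\delta_{-\beta}$ with $0<\rho<1$, let
$$f_{\rm RS}=\log2+\tfrac12\int_0^1\mathrm R(v)\,dv$$
be the replica-symmetric value at zero field.

**Corollary 2.** For this spectrum and $h=0$, there is $\beta_c(\rho)\in(0,\infty)$ such that $f(0)=f_{\rm RS}$ for $\beta\le\beta_c$ and $f(0)>f_{\rm RS}$ for $\beta>\beta_c$. The derivative of $f(0)$ in $\beta$ jumps at $\beta_c$. For the fully frustrated hypercube, $F_N\to f(0)$ for every $\beta$ along $d=4^r$, and along all $d$ when $\beta\le\beta_c(1/2)$.

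For $\rho=1/2$, the last term in (3) equals
$$\tfrac14\Big(w-1-\log\tfrac{1+w}2\Big),\qquad w=\sqrt{1+4\beta^2(1-m^2)^2}.$$
Numerical evaluation gives $\beta_c(1/2)\approx5.63$.

For Haar eigenvectors, $f_{\rm RS}$ is the annealed free energy [15] and hence an upper bound. So for $\beta>\beta_c$ the Hadamard model has a strictly larger free energy than the Haar model. The gap persists in small fields, because $F_N$ is 1-Lipschitz in $h$.

The stability conditions of [4] do not detect this transition. At the zero-field solution $m=0$ they read $\mathrm R'(1)<1$ and $\mathrm G(\lambda+)>1$. Both hold for all $\beta$, since $\mathrm R'(1)=1+1/\mathrm G'(\mathrm G^{-1}(1))$ and $\mathrm G(\lambda+)=\infty$.

## IV. Linear response

For a law $P$ on $\{\pm1\}^N$, let $\mathcal S(P)$, $m$ and $C$ be its entropy, mean and covariance. Put $\xi=s-m$ and
$$\mathcal E(P)=\mathcal S(P)+h\,s^*\!\cdot m-\tfrac\kappa2\operatorname{tr}C .$$
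Fix $0<\kappa\le1$ and $0<\eta\le\kappa^2/8$. Let $\Omega$ be concave, nondecreasing and continuously differentiable on the positive semidefinite cone. In this section, $P$ is a maximizer of
$$\mathcal E(P)-\Omega(C)-\tfrac\eta2\log\det(1+C). \tag{4}$$
Maximality will supply the concentration that one usually gets from a high-temperature assumption. This resembles the contact point arguments of [16].

The entropy forces $P$ to have full support, so $C\succ0$. The first variation gives
$$P(s)\propto e^{\frac12\xi^\top K\xi+hs^*\cdot s},\qquad K=K^0-\kappa-\eta(1+C)^{-1},\qquad K^0=-2\nabla\Omega(C)\preceq0. \tag{5}$$

Let $Q$ be another law, with covariance $C_Q$. Let $\widetilde\Omega$ be the sum of the three functions of $C$ subtracted in (4). Comparing $Q$ with $P$ and using (5), we obtain
$$\mathrm{KL}(Q\|P)\ge-\tfrac12(\mathbb E_Q\xi)^\top K\,\mathbb E_Q\xi+\big[\widetilde\Omega(C)+\langle\nabla\widetilde\Omega(C),C_Q-C\rangle-\widetilde\Omega(C_Q)\big].$$
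By concavity, the bracket is at least $\frac\eta2\sum_j(x_j-\log(1+x_j))$, where the $x_j$ are the eigenvalues of $(1+C)^{-1/2}(C_Q-C)(1+C)^{-1/2}$. Since $x-\log(1+x)\ge\frac14\min(x^2,|x|)$, we conclude that
$$\tfrac\kappa2|\mathbb E_Q\xi|^2\le\mathrm{KL},\qquad \|C_Q-C\|_1\le c_1\big(\sqrt{N\,\mathrm{KL}}+\mathrm{KL}\big), \tag{6}$$
where $\mathrm{KL}=\mathrm{KL}(Q\|P)$ and $c_1=c_1(\kappa,\eta)$.

We call a law on at most $N$ spins *rigid* if (6) holds for all $Q$. Marginals of a rigid law are rigid, as one sees by extending $Q$ with the conditional law of $P$. By the Gibbs variational principle, the first inequality in (6) is equivalent to
$$\log\mathbb E\,e^{u\cdot\xi}\le|u|^2/(2\kappa)\quad\text{for all }u. \tag{7}$$
In particular, $\|C\|\le1/\kappa$.

In the next two lemmas, the error terms depend only on $\kappa$ and $c_1$.

**Lemma 1.** Let $\xi$ have a rigid law, and let $g$ be an independent standard Gaussian vector. As $t\to0$,
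$$\mathrm{KL}\big(\sqrt t\,\xi+g\,\big\|\,\mathcal N(0,1+tC)\big)\le o(t^2)N .$$

**Lemma 2.** Let $P$ be rigid and of the form (5). Split the sites into two groups, and put $Y=K_{12}$ and $b=\|Y\|_2/\sqrt N$. Then $\|C_{12}\|_2\le4\kappa^{-2}\|Y\|_2$. Moreover, as $b\to0$,
$$\|C_{12}-C_{11}YC_{22}\|_1\le o(b)N .$$

In adaptive TAP theory [3], the matrix $C^{-1}+K$ is assumed to be diagonal. The following weaker property is enough for us.

**Proposition 1.** A maximizer of (4) satisfies $\|C_a\|_2\le8\kappa^{-2}\|K^0_a\|_2$. Suppose also that $J$ is slowly varying, that $\mathcal D(K^0)=O(N)$, and that $\|K^0\|\le z-2$ for a fixed $z$. Put $G=(C^{-1}+K^0+z)^{-1}$. For every Lipschitz $\chi$ and every bounded continuous $g$ with $\int g\,d\mu=0$,
$$|\operatorname{tr}\chi(G)g(J)|\le\eta\operatorname{Lip}(\chi)\|g\|_\infty N+o(N).$$

These three statements are derived in Appendices A–C.

## V. Interpolation in the thermodynamic limit

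We first solve a relaxed problem, in which the mean is assigned the energy of a top eigenvector.

**Proposition 2.** If $J$ is slowly varying, then for $h\ge0$ and $0\le\kappa\le1$,
$$\mathcal M_N(h,\kappa):=\max_P\Big[\mathcal E(P)+\tfrac12\operatorname{tr}\big((J-\lambda)C\big)\Big]=N\Phi(h,\kappa)+o(N).$$

By continuity we may take $\kappa>0$. After shifting $J$ by $o(1)$, we may also assume $J\preceq\lambda$.

### A. A concave function of the covariance

Fix a mesh $\vartheta>0$ and a grid $u_k=k\vartheta$ that covers $[0,\bar u]$, where $\bar u\ge\|\lambda-J\|$ is the last grid point. Define
$$\pi_k(x)=\big(1-|\lambda-x-u_k|/\vartheta\big)_+,\qquad \bar\pi_k=\int\pi_k\,d\mu .$$
The $\pi_k$ form a partition of unity on the spectrum, and $0<\bar\pi_0<1$.

Replacing $\mu$ by $\sum_k\bar\pi_k\delta_{\lambda-u_k}$ changes $\psi$ on $[0,1]$ by at most $\vartheta/2$. To see this, shift $L$ by $\vartheta$ in its definition. Throughout the proof of Proposition 2, $\psi$ and $\Phi=\Phi(h,\kappa)$ refer to this discrete law.

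Fix $\tau_1<1$. For $0\le\tau\le\tau_1$ and $M\succ0$, set
$$p_k=(1-\tau)\bar\pi_k+\tau\pi_k(J),\qquad W_\tau(L)=\sum_k\operatorname{tr}\big(p_k\log(L+u_k)\big),$$
$$\Omega_\tau(M)=\tfrac12\Big[N+\log\det M+\max_{L\succ0}\big(W_\tau(L)-\operatorname{tr}LM\big)\Big].$$
The combination of a Gaussian entropy with a spin entropy follows expectation consistent inference [3]. Note that $c_0\preceq p_0\preceq1-c_0$ for some $c_0>0$.

**Lemma 3.** The maximizer $L$ exists, is the unique solution of $M=\nabla W_\tau(L)$, and satisfies $c_0M^{-1}\preceq L\preceq M^{-1}$. The function $\Omega_\tau$ is smooth and concave, and
$$-\bar u\preceq-2\nabla\Omega_\tau(M)=L-M^{-1}\preceq0 .$$
On every set $\{\alpha\preceq M\preceq1/\alpha\}$ it is strongly concave, and its gradient is Lipschitz in $M$ and in the $p_k$. These two bounds hold in $\|\cdot\|_2$, uniformly in $N$ and $\tau\le\tau_1$. Finally, $\Omega_0(M)=\operatorname{tr}\psi(M)$.

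The derivation is in Appendix D. The interpolation starts from an inequality that holds for arbitrary spin distributions.

**Lemma 4.** Every $P$ with $C\succ0$ satisfies $\mathcal E(P)\le N\Phi+\operatorname{tr}\psi(C)$.

*Proof.* Let $\psi_\kappa(v)=\psi(v)+\kappa v/2$, which is concave and increasing. Let $\bar s_i=\mathbb E[s_i\mid s_1,\dots,s_{i-1}]$. Let $r_i$ be the mean square error of the best affine prediction of $s_i$ from the same spins, so that $\mathbb E[1-\bar s_i^2]\le r_i$. The chain rule, the definition of $\Phi$ and Jensen's inequality give
$$\mathcal S(P)+hs^*\!\cdot m\le\sum_i\mathbb E\big[S(\bar s_i)+h|\bar s_i|\big]\le N\Phi+\sum_i\psi_\kappa(r_i).$$

The numbers $\sqrt{r_i}$ are the eigenvalues of the triangular Cholesky factor of $C$. Furthermore,
$$2v\psi'(v)=\sum_k\frac{\bar\pi_ku_k}{L+u_k}$$
increases with $v$, because the optimal $L$ decreases. Hence $x\mapsto\psi_\kappa(e^x)$ is convex and increasing. Weyl's majorant theorem [17, Thm. II.3.6] says that a sum of such a function can only increase when the moduli of eigenvalues are replaced by singular values. Thus $\sum_i\psi_\kappa(r_i)\le\operatorname{tr}\psi_\kappa(C)$. ∎

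Linear response carries this inequality to positive $\tau$.

**Lemma 5.** For each $\delta>0$ there are $\eta\in(0,\delta]$ and $\varepsilon(\tau)\in(0,\delta]$ such that, for large $N$, all $\tau\le\tau_1$ and all $P$,
$$\mathcal E(P)\le N\Phi+\Omega_\tau(T_{\varepsilon(\tau)}C+\eta)+\delta N .$$

The derivation is in Appendix E.

### B. Proof of Proposition 2

Let $m_0$ attain the maximum defining $\Phi$. Since $S'(1)=-\infty$, we have $v=1-m_0^2>0$. Define $\ell>0$ by $v=\sum_k\bar\pi_k/(\ell+u_k)$, and put
$$E=\sum_k\frac{\pi_k(J)-\bar\pi_k}{\ell+u_k},\qquad \hat C=v+\tau E,\qquad \hat K=\ell-\hat C^{-1}.$$
Then $\hat C=\nabla W_\tau(\ell)$. The tangent plane of $\Omega_\tau$ at $\hat C$ is therefore
$$\hat\Omega_\tau(M)=c_\tau-\tfrac12\operatorname{tr}\hat KM,\qquad c_\tau=\tfrac12\big[\log\det\hat C+W_\tau(\ell)\big].$$

Let $\Psi(\tau)$ be the maximum of (4) with $\Omega=\hat\Omega_\tau$, and let $C$ belong to a maximizer. We estimate $\Delta(\tau)=N\Phi-\Psi(\tau)$. In this subsection, constants $c$ do not depend on $N$ or $\eta$.

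*Upper bound and stability.* The matrix $\hat K$ is a Lipschitz function of $J$. Lipschitz functions of symmetric matrices are Lipschitz in $\|\cdot\|_2$, so $\mathcal D(\hat K)\le cN$. Proposition 1 gives $\mathcal D(C)\le cN$. By (1), the argument of $\Omega_\tau$ in Lemma 5 lies within $c\sqrt{\delta N}$ of $C$. We apply that lemma, use strong concavity on the half of the segment adjacent to $\hat C$, and let $\delta\to0$. This gives
$$\Delta(\tau)\ge c^{-1}\|C-\hat C\|_2^2-o(N). \tag{8}$$

*Lower bound.* The function $\Psi$ is Lipschitz. The envelope theorem gives, for almost every $\tau$,
$$\Psi'(\tau)=\tfrac12\operatorname{tr}\big(E\,\hat C^{-1}(C-\hat C)\hat C^{-1}\big)+o(N).$$
Let $z=\bar u+2$ and $G=(C^{-1}+\hat K+z)^{-1}$. At $C=\hat C$, this matrix is the scalar $\hat G=(\ell+z)^{-1}$. The resolvent identity yields
$$G-\hat G=\big[\hat G\hat C^{-1}-(G-\hat G)(\hat K+z)\big](C-\hat C)\hat C^{-1}\hat G .$$
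It follows first that $\|G-\hat G\|_2\le c\|C-\hat C\|_2$, and then that
$$\big\|G-\hat G-\hat G^2\hat C^{-1}(C-\hat C)\hat C^{-1}\big\|_1\le c\|C-\hat C\|_2^2 .$$

The matrix $E$ is a centered function of $J$. Hence $\operatorname{tr}E=o(N)$, and Proposition 1 gives $|\operatorname{tr}EG|\le c\eta N+o(N)$. Together with (8), this shows
$$|\Delta'|\le c(\Delta+\eta N)+o(N).$$
The error is uniform in $\tau$, because Proposition 1 applies along any sequence $\tau_N$. The product measure with mean $m_0s^*$ shows that $\Delta(0)\le\eta N$. By Gronwall's inequality and (8),
$$|\Delta(\tau_1)|\le c\eta N+o(N).$$

*The endpoint.* The quantities $\hat K$ and $c_\tau/N$ extend continuously to $\tau=1$, uniformly in $N$. At $\tau=1$, the eigenvalue of $\hat C^{-1}$ corresponding to an eigenvalue $x$ of $J$ is a harmonic mean of $\ell+u_k$ over the two grid points adjacent to $\lambda-x$. Therefore
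$$\|\hat K-(J-\lambda)\|\le\vartheta,\qquad 0\le2c_\tau\le\vartheta\operatorname{tr}\hat C\le\vartheta N+o(N).$$
The bounds on $c_\tau$ use Jensen's inequality and $\log x\le x-1$. Letting $N\to\infty$, $\eta\to0$, $\tau_1\to1$ and $\vartheta\to0$, in this order, proves the proposition. ∎

### C. Proof of the Theorem

Since $\operatorname{tr}C+|m|^2=N$, the Gibbs variational principle reads, with $\kappa=0$,
$$NF_N=\frac{\lambda N}2+\max_P\Big[\mathcal E(P)+\tfrac12\operatorname{tr}\big((J-\lambda)C\big)+\tfrac12m^\top(J-\lambda)m\Big]. \tag{9}$$
The last term is nonpositive, so Proposition 2 gives (a).

For (b), first suppose that $h>0$ and that the maximizer $m_*$ is unique. Let $P$ attain $\mathcal M_N(h,0)$ up to $o(N)$. Use $P$ as a trial law for $\mathcal M_N(h-\delta,0)$ and for $\mathcal M_N(h,\delta)$. Proposition 2, followed by $\delta\to0$, gives
$$s^*\!\cdot m\ge Nm_*-o(N),\qquad \operatorname{tr}C\ge N(1-m_*^2)-o(N).$$
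Hence $|m-m_*s^*|^2=o(N)$. By the assumption on $s^*$, the last term in (9) is $o(N)$, and so $F_N\to f(h)$. The Gibbs measure is then itself such a law $P$, which proves the statement about the magnetizations.

The maximizer is unique wherever the convex function $f$ is differentiable. These values of $h$ are dense, and $F_N$ is 1-Lipschitz in $h$. This completes (b).

In case (c), the second comparison alone gives $|m|^2=o(N)$, and (9) finishes the proof. ∎

## VI. Summary and outlook

For slowly varying couplings, the TAP expression (3) is an upper bound on the free energy. It is attained when the matrix has a binary top eigenvector and the field is zero or aligned with it. For the Hadamard models (2) with a two-point spectrum and zero field, this gives the exact range of validity of the replica-symmetric prediction. That range ends at a first-order transition inside the AT region.

Two features of the experiments in [4] remain outside the exact solution. The first is a uniformly random arrangement of the eigenvalues, for which the cuts $J_a$ are not small. The second is a nonzero field whose signs are unrelated to the eigenvectors, for which we obtain only bounds. It would also be interesting to know whether the frustrated hypercube has approximate binary top eigenvectors in all large dimensions. This would remove the restriction $d=4^r$.

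## Appendix A: Derivation of Lemma 1

Let $y=\sqrt t\xi+g$, and let $y'$ be a second observation of $\xi$ with independent noise. Put
$$e=\mathbb E[\xi|y],\qquad e'=\mathbb E[\xi|y'],\qquad C_t=\operatorname{Cov}(\xi|y),\qquad q(t)=\mathbb E|e|^2,$$
and let $I(t)=I(\xi;y)$. We use the Gaussian channel identities [18]
$$I'=\tfrac12(\operatorname{tr}C-q),\qquad \nabla_ye=\sqrt t\,C_t,\qquad q'=\mathbb E\|C_t\|_2^2 .$$
They give $I\le tN/2$. By (6), $q\le2I/\kappa\le tN/\kappa$, and hence
$$I(y;y')=2I(t)-I(2t)\le\tfrac t2\,q(2t)\le t^2N/\kappa. \tag{A1}$$

Conditionally on $\xi$, expand $e$ in Hermite polynomials of $g$. Let $w_j$ be the expected squared norm of the part of degree $j$. Then $q=\sum w_j$ and $tq'=\sum jw_j$, so
$$tq'\ge2q-2w_0-w_1. \tag{A2}$$
As in sharp threshold theory [19], weight at high degree would force $q$ to grow too fast. It remains to bound $w_0$ and $w_1$.

By Jensen's inequality, $e'$ satisfies (7). Therefore
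$$w_0=\mathbb E\big[e\cdot\mathbb E[e'|y]\big]\le\big(2qI(y;y')/\kappa\big)^{1/2}\le ct^{3/2}N .$$

Next, $w_1=t\,\mathbb E\|\bar C\|_2^2$, where $\bar C=\mathbb E[C_t|\xi]$. Since $w_1\le q$, we have $\mathbb E\|\bar C\|_2^2\le N/\kappa$.

If $\zeta$ satisfies (7) and $\Pi$ is a fixed orthogonal projection, Gaussian linearization gives $\log\mathbb E\,e^{\kappa|\Pi\zeta|^2/4}\le\operatorname{rank}\Pi$. For a projection depending on $y$, the entropy inequality then gives
$$\mathbb E|\Pi\zeta|^2\le\tfrac4\kappa\big(\mathbb E\operatorname{rank}\Pi+I(\zeta;y)\big). \tag{A3}$$

Let $\Pi$ project onto the eigenvalues of $C_t$ above $t^{-1/4}$. Then
$$t^{-1/4}\,\mathbb E\operatorname{rank}\Pi\le\mathbb E\operatorname{tr}\Pi C_t\le\mathbb E|\Pi\xi|^2 .$$
For small $t$, (A3) with $\zeta=\xi$ yields $\mathbb E\operatorname{tr}\Pi C_t\le ctN$ and $\mathbb E\operatorname{rank}\Pi\le ct^{5/4}N$.

Now apply Bessel's inequality to $\Pi e'$, conditionally on $(\xi,y)$, and then (A3) and (A1):
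$$t\,\mathbb E\|\Pi\bar C\|_2^2\le\mathbb E|\Pi e'|^2\le ct^{5/4}N .$$
Rigidity gives $\mathbb E\|C_t-C\|_1\le c\sqrt tN$. Since $\|M\|_2^2\le\|M\|\,\|M\|_1$, it follows that
$$\mathbb E\|(1-\Pi)C_t-C\|_2^2\le ct^{1/4}N .$$
Combining these bounds with $\mathbb E\bar C\preceq C$, we find
$$\frac{w_1}t=\mathbb E\langle C,\bar C\rangle+\mathbb E\langle(1-\Pi)C_t-C,\bar C\rangle+\mathbb E\langle C_t,\Pi\bar C\rangle\le\operatorname{tr}C^2+ct^{1/8}(N+q').$$

Thus, for each $\delta\in(0,1)$ and all $t\le t_0(\delta)$, (A2) becomes
$$(1+\delta)\,tq'\ge2q-t(\operatorname{tr}C^2+\delta N).$$
Integrating from $t$ to $t_0$ gives
$$q(t)\le q(t_0)\,(t/t_0)^{2/(1+\delta)}+\frac{t(\operatorname{tr}C^2+\delta N)}{1-\delta}.$$
Hence $q(t)\le t\operatorname{tr}C^2+o(t)N$. The relative entropy in the lemma equals
$$\tfrac12\log\det(1+tC)-I(t)=\tfrac12\int_0^t\big(q(u)-u\operatorname{tr}C^2\big)\,du+O(t^3N),$$
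which is at most $o(t^2)N$. ∎

## Appendix B: Derivation of Lemma 2

### 1. A priori bounds

Given $\xi_1$, the law of $\xi_2$ is an exponential tilt $P_U$ of a fixed measure, with field $U=Y^\top\xi_1$. Let $\Lambda$ be the log-Laplace transform of that measure. Then $P_u$ has mean $\nabla\Lambda(u)$, and the marginal law of $\xi_2$ is $P_2=\mathbb EP_U$.

For any $u,u'$,
$$\mathrm{KL}(P_u\|P_{u'})\le(u-u')\cdot\big(\nabla\Lambda(u)-\nabla\Lambda(u')\big).$$
Both $U$ and $\nabla\Lambda(U)$ are centered. Convexity of relative entropy and (6) therefore give
$$\tfrac\kappa2|\nabla\Lambda(u)|^2\le\mathrm{KL}(P_u\|P_2)\le u\cdot\nabla\Lambda(u)+\mathbb E[U\cdot\nabla\Lambda(U)]. \tag{B1}$$
Average over $u=U$ and use $\mathbb E|U|^2\le\|Y\|_2^2/\kappa$. This yields $\mathbb E|\nabla\Lambda(U)|^2\le16\kappa^{-3}\|Y\|_2^2$. The first claim follows from
$$\|C_{12}\|_2^2\le\|C_{11}\|\,\mathbb E\big|\mathbb E[\xi_2|\xi_1]\big|^2 .$$

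For $0<b\le1$, define the rescaled remainder
$$r(x)=b^{-2}\Lambda(bx)-\tfrac12x^\top C_{22}x .$$
By (B1), $\mathrm{KL}(P_{bx}\|P_2)\le cb^2(|x|^2+N)$. Rigidity then gives
$$|\nabla r(x)|\le c(|x|+\sqrt N),\qquad \|\nabla^2r(x)\|_1\le cb(|x|^2+N),\qquad \nabla^2r\succeq-1/\kappa. \tag{B2}$$

The first bound implies, for random vectors $x$ and $x'$,
$$|\mathbb Er(x)-\mathbb Er(x')|\le c\big(N+\mathbb E|x|^2+\mathbb E|x'|^2\big)^{1/2}\big(\mathbb E|x-x'|^2\big)^{1/2}. \tag{B3}$$
Suppose $\mathbb E|x|^2=O(N)$, and let $\gamma$ be an independent centered Gaussian vector whose covariance has norm $O(1)$. The second bound in (B2) and the heat equation give
$$\mathbb Er(x+\gamma)=\mathbb Er(x)+O(b)N. \tag{B4}$$

### 2. Replacing the spins by a Gaussian vector

Fix $\delta\in(0,1)$ and thresholds $1=B_1<B_2<\cdots$, to be chosen below. Put $\hat Y=Y/b$, so that $\|\hat Y\|_2^2=N$. For some $j\le\lceil\delta^{-2}\rceil$, the singular values of $\hat Y$ in $(B_j,B_{j+1}]$ have sum of squares at most $\delta^2N$. Split
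$$\hat Y=Y_{\rm low}+Y_{\rm mid}+Y_{\rm high}$$
accordingly. The rank $n'$ of $Y_{\rm high}$ is at most $N/B_{j+1}^2$.

Let $\zeta$ be $Y_{\rm high}^\top\xi_1$ plus an independent standard Gaussian vector in the range of $Y_{\rm high}^\top$. The Gaussian capacity bound gives
$$I(\xi_1;\zeta)\le\frac{n'}2\log\Big(1+\frac N{\kappa n'}\Big). \tag{B5}$$

Fix a matrix $X$ with $\|X\|\le1$ and a number $\theta\in[0,1]$. Put $A=(Y_{\rm low}+\theta X)^\top$, so that $\|A\|\le2B_j$. If $B_{j+1}\ge1/\delta$, then (B3) gives
$$\big|\mathbb Er\big((\hat Y+\theta X)^\top\xi_1\big)-\mathbb Er(\zeta+A\xi_1)\big|\le c\delta N .$$

Let $\sigma\ge1$. Let $g$ be standard Gaussian and $\gamma\sim\mathcal N(0,C_{11}+\sigma^2)$, both independent of everything else. By (B4), with constants depending on $B_j$ and $\sigma$,
$$\mathbb Er(\zeta+A\xi_1)=\mathbb Er\big(\zeta+A(\xi_1+\sigma g)\big)+O(b)N,$$
$$\mathbb Er(\zeta)=\mathbb Er(\zeta+A\gamma)+O(b)N .$$

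By the chain rule and Lemma 1, the conditional law of $\xi_1+\sigma g$ given $\zeta$ has mean relative entropy
$$\mathcal K\le I(\xi_1;\zeta)+o(\sigma^{-4})N$$
with respect to the law of $\gamma$. Talagrand's Gaussian transport inequality [20] couples the two vectors, conditionally on $\zeta$, with mean square distance at most $2(\sigma^2+1/\kappa)\mathcal K$. By (B3), the two expectations on the right above differ by at most $cB_j^2\sigma^2\sqrt{N\mathcal K}$.

Given $B_j$, choose $\sigma$ large, and then choose $B_{j+1}$ large using (B5), so that this difference is at most $\delta N$. This defines the thresholds recursively, and only finitely many of them are used. For all small $b$ we obtain
$$\big|\mathbb Er\big((\hat Y+\theta X)^\top\xi_1\big)-\mathbb Er(\zeta)\big|\le c\delta N,\qquad0\le\theta\le1 .$$

Compare $\theta=0$ with $\theta=\sqrt\delta$, and use the last bound in (B2). This gives
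$$b^{-1}\langle X,\,C_{12}-C_{11}YC_{22}\rangle=\mathbb E\big[X^\top\xi_1\cdot\nabla r(\hat Y^\top\xi_1)\big]\le c\sqrt\delta\,N .$$
Taking the supremum over $X$ proves the lemma. ∎

## Appendix C: Derivation of Proposition 1

Lemma 2 and (5) give
$$\|C_a\|_2\le4\kappa^{-2}\|K_a\|_2\le4\kappa^{-2}\big(\|K^0_a\|_2+\eta\|C_a\|_2\big).$$
Since $\eta\le\kappa^2/8$, this proves the first claim. Under the further hypotheses it also gives $\mathcal D(K)=O(N)$.

Let $b_a$ be the parameter of Lemma 2 for the $a$th cut, so that $\sum_ab_a^2=O(1)$. For any fixed $b_0>0$,
$$\sum_ab_a=O(\sqrt d),\qquad \sum_{a:\,b_a>b_0}b_a=O(1/b_0).$$
Use the second claim of Lemma 2 when $b_a\le b_0$, and the first claim otherwise. Letting $d\to\infty$ and then $b_0\to0$, we get
$$\sum_a\|C_a-(C-C_a)K_a(C-C_a)\|_1=o(N\sqrt d). \tag{C1}$$
We may replace the product in (C1) by $CK_a\Gamma_aC\Gamma_a$. The total cost is at most $c\sum_a\|C_a\|_2\|K_a\|_2=O(N)$.

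For matrices $G^{(i)}=((C^{(i)})^{-1}+N^{(i)})^{-1}$ with $N^{(i)}\succeq1$, the resolvent identity reads
$$G^{(1)}-G^{(2)}=V^{(1)}\Big[C^{(1)}-C^{(2)}-C^{(1)}\big(N^{(1)}-N^{(2)}\big)C^{(2)}\Big]V^{(2)\top}, \tag{C2}$$
where $V^{(i)}=1-G^{(i)}N^{(i)}$ has norm at most $1+\|N^{(i)}\|$.

Apply (C2) to $G^\circ=(C^{-1}+K+\kappa+z)^{-1}$ and its conjugate by $\Gamma_a$. By (C1),
$$\sum_a\|G^\circ_a\|_1=o(N\sqrt d).$$
The same holds for $\chi(G^\circ)$ when $\chi$ is a polynomial.

For a polynomial $g$, we have
$$g(J)-T_\infty g(J)=\sum_aX^{(a)},\qquad X^{(a)}=\int_0^\infty T_u\big(g(J)_a\big)\,du .$$
On matrices that cross the $a$th cut, $T_u$ is $e^{-u}$ times an average of conjugations. Hence $\|X^{(a)}\|\le\|g(J)_a\|=O(d^{-1/2})$. Since $X^{(a)}$ also crosses the $a$th cut,
$$\Big|\sum_a\operatorname{tr}\chi(G^\circ)X^{(a)}\Big|\le\sum_a\|\chi(G^\circ)_a\|_1\,\|X^{(a)}\|=o(N).$$
If $g$ is centered, condition 2 of the definition removes the term $T_\infty g(J)$. Thus $\operatorname{tr}\chi(G^\circ)g(J)=o(N)$, and uniform approximation extends this to continuous $\chi$ and $g$.

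Finally, $\|G-G^\circ\|\le\eta$, so $\|\chi(G)-\chi(G^\circ)\|_2\le\eta\operatorname{Lip}(\chi)\sqrt N$. The proposition follows. ∎

## Appendix D: Derivation of Lemma 3

The argument applies to any $p_k\succeq0$ with $\sum_kp_k=1$ and $c_0\preceq p_0\preceq1-c_0$. Put
$$p(u)=\sum_{u_k\le u}p_k,\qquad R_u=(L+u)^{-1},\qquad A_u=R_u\,p(u)R_u .$$
The integral representation of the logarithm gives
$$\nabla W(L)=\int_0^\infty A_u\,du,\qquad -W''(L)[X,X]=2\int_0^\infty\operatorname{tr}(A_uXR_uX)\,du .$$
So $W$ is strictly concave. Since $p_0\succeq c_0$, the function $W(L)-\operatorname{tr}LM$ tends to $-\infty$ at the boundary of the cone and at infinity. The maximizer therefore exists, solves $M=\nabla W(L)$, and depends smoothly on the data.

We have $c_0\preceq p(u)\preceq1$, with $p(u)=1$ for $u\ge\bar u$. Hence
$$c_0L^{-1}\preceq M\preceq L^{-1},\qquad M\succeq(L+\bar u)^{-1}.$$
These give the stated bounds on $L$ and on the gradient.

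For concavity, insert
$$R_u=\int_u^\infty A_w\,dw+\int_u^\infty R_w(1-p(w))R_w\,dw$$
into the formula for $W''$. Since $\operatorname{tr}(A_uXA_wX)$ is symmetric in $u$ and $w$,
$$-W''[X,X]=\operatorname{tr}(MXMX)+2\iint_{u<w}\operatorname{tr}\big(A_uXR_w(1-p(w))R_wX\big)\,du\,dw. \tag{D1}$$
The integrand is nonnegative. Thus $-W''$ dominates the operator $X\mapsto MXM$, and
$$2\Omega''(M)[X,X]=\langle X,(-W'')^{-1}X\rangle-\operatorname{tr}(M^{-1}XM^{-1}X)\le0 .$$

If $\alpha\preceq M\preceq1/\alpha$, then $L$ is bounded above and below. The region $u<w<\vartheta$ contributes at least $c^{-1}\|X\|_2^2$ to (D1), which gives strong concavity. Moreover, $\|(-W'')^{-1}\|\le\alpha^{-2}$, and $\nabla W$ is a bounded linear function of the $p_k$. Implicit differentiation gives the Lipschitz bounds.

At $\tau=0$ the $p_k$ are scalars, so $L$ commutes with $M$ and $\Omega_0(M)=\operatorname{tr}\psi(M)$. ∎

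## Appendix E: Derivation of Lemma 5

Take $\varepsilon=\varepsilon(\tau)=\varepsilon_0e^{A\tau}$, with constants $A$ and $\varepsilon_0$ chosen below. Let $V(\tau)$ be the maximum of (4) for $\Omega(C)=\Omega_\tau(T_\varepsilon C+\eta)$.

The function $\Omega_0$ is concave, nondecreasing and invariant under orthogonal conjugation. Hence $\Omega_0(T_\varepsilon C+\eta)\ge\Omega_0(C)$, and Lemma 4 gives $V(0)\le N\Phi$.

At a maximizer, put $M=T_\varepsilon C+\eta$. Let $L$ be the matrix of Lemma 3, and let $\tilde K=L-M^{-1}$. Then $K^0=T_\varepsilon\tilde K$ and $\eta\preceq M\preceq1+1/\kappa$. With $g_k=\pi_k-\bar\pi_k$, the envelope theorem gives, for almost every $\tau$,
$$2V'(\tau)=-\sum_k\operatorname{tr}\big(g_k(J)\log(L+u_k)\big)-A\varepsilon\langle\tilde K,\mathcal LM\rangle. \tag{E1}$$
Below, $c$ is independent of $\eta$, $A$ and $\varepsilon_0$. The constant $c_\eta$ may also depend on $\eta$.

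*The second term.* By Proposition 1,
$$\|M_a\|_2\le\|C_a\|_2\le c\|\tilde K_a\|_2. \tag{E2}$$
Conjugating $M$ and all the $p_k$ by $\Gamma_a$ conjugates $\tilde K$. Also, $\|(p_k)_a\|_2\le c\sqrt{N/d}$. Lemma 3 therefore gives
$$\tilde K_a=\mathcal H^{(a)}M_a+E^{(a)},\qquad 0\preceq\mathcal H^{(a)}\preceq c_\eta,\qquad \|E^{(a)}\|_2\le c_\eta\sqrt{N/d}.$$
Here $\mathcal H^{(a)}$ is the average of $-2\Omega_\tau''$ over the segment from $M$ to $\Gamma_aM\Gamma_a$.

This has two consequences. By (1), $\mathcal D(K^0)\le\mathcal D(\tilde K)=O(N)$ for fixed parameters, so the second part of Proposition 1 applies. Next, $\langle\mathcal H^{(a)}X,X\rangle\ge\|\mathcal H^{(a)}X\|_2^2/c_\eta$. Together with (E2), this gives
$$\langle\tilde K,\mathcal LM\rangle=\sum_a\langle\tilde K_a,M_a\rangle\ge c_\eta^{-1}\mathcal D(\tilde K)-c_\eta N. \tag{E3}$$

*The first term.* Let $z=\bar u+2$ and
$$\tilde G=(L+z)^{-1}=(M^{-1}+\tilde K+z)^{-1}.$$
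Since $\sum_kg_k(J)=0$, we may replace $\log(L+u_k)$ by
$$\log(L+u_k)-\log(L+z)=\chi_k(\tilde G),\qquad \chi_k(x)=\log\big(1-(z-u_k)x\big).$$
We have $L\succeq c_0/(1+1/\kappa)$. So $\chi_k$ extends from the possible spectra of $\tilde G$ to a Lipschitz function on $\mathbb R$, with a constant independent of $\eta$.

Let $G$ be the matrix of Proposition 1. By (C2), (1) and (E2),
$$\|\tilde G-G\|_2\le c\big(\|M-C\|_2+\|\tilde K-T_\varepsilon\tilde K\|_2\big)\le c\Big(\eta\sqrt N+\sqrt{\varepsilon\mathcal D(\tilde K)}\Big).$$
Proposition 1 now bounds the first term of (E1) by
$$c\eta N+c\sqrt{N\varepsilon\mathcal D(\tilde K)}+o(N).$$

*Choice of parameters.* Add (E3) and maximize over the value of $\varepsilon\mathcal D(\tilde K)$. Uniformly in $\tau\le\tau_1$,
$$V'(\tau)\le\big(c\eta+c_\eta/A+c_\eta A\varepsilon_0e^A\big)N+o(N).$$
Choose $\eta$ small, then $A$ large, then $\varepsilon_0$ small. For large $N$ we get $V(\tau)\le N\Phi+\delta N/2$. Since $\log\det(1+C)\le N$, the lemma follows. ∎

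## Appendix F: Derivation of the corollaries

### 1. Corollary 1

First let $\varphi$ be Lipschitz. Label each site by its first $d$ bits. The matrix $\Gamma_a$ commutes with $Z$, and conjugation by it flips $k_a$ in (2). Hence $\|J_a\|\le\operatorname{Lip}(\varphi)/\sqrt d$.

The map $T_\infty$ averages the eigenvalues over $k$. By symmetry this average does not depend on $\epsilon_{k'}$, so the central limit theorem gives condition 2. The largest eigenvalue is $\varphi(\sqrt d)\to\lambda$, and the corresponding column of $ZH$ is a binary eigenvector. Part (b) of the Theorem applies.

For general $\varphi$, let $\varphi_-(x)$ and $\varphi_+(x)$ be its averages over $[x-\delta,x]$ and $[x,x+\delta]$. These functions are Lipschitz and nondecreasing, with supremum $\lambda$. They give $J_-\preceq J\preceq J_+$, so $F_N$ lies between the two corresponding free energies.

As $\delta\to0$, both spectral laws converge weakly to $\mu$. For fixed $\lambda$, the function $\psi$ is continuous under this convergence, uniformly on $[0,1]$. Indeed, restricting its supremum to $L\ge\delta'$ changes it by at most $\delta'/2$. This proves Corollary 1. ∎

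### 2. Corollary 2

Let $\psi_1$ be the function $\psi$ at $\beta=1$, so that $\psi(v)=\psi_1(\beta v)$. With $L$ the optimizer for $\psi_1(w)$, the function
$$k(w)=2w\psi_1'(w)=\frac{2(1-\rho)}{L+2}$$
increases strictly from $0$ to $1-\rho$, and $k(w)\le2w$. The advantage of a value $m>0$ over $m=0$ in (3) is
$$S(m)-\log2+\int_{1-m^2}^1\frac{k(\beta v)}{2v}\,dv .$$
This is strictly increasing in $\beta$. It is negative for all $m>0$ when $\beta<1/2$, because $S(m)\le\log2-m^2/2$. It is positive at $m=1$ for large $\beta$. This defines $\beta_c$, and $m=0$ is the unique maximizer for $\beta<\beta_c$.

A nonzero maximizer satisfies
$$(1-m^2)\,\frac{\operatorname{artanh}m}{m}=k\big(\beta(1-m^2)\big)<1-\rho,$$
so it is bounded away from zero. By compactness, a nonzero maximizer $m$ also exists at $\beta_c$. The derivative of $f(0)$ therefore jumps there by at least
$$\frac{k(\beta_c)-k(\beta_c(1-m^2))}{2\beta_c}>0 .$$

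For the hypercube, part (c) and continuity in $\beta$ cover $\beta\le\beta_c$. For part (b) we need a binary top eigenvector. Any two fully frustrated signings differ by a diagonal sign conjugation, so it suffices to find one with all row sums equal to $\sqrt d$. Such signings are known for $d=4^r$ (see [8, 21]), and we include a construction.

For $d=4$, give the sign $-1$ to the perfect matching
$${*}000,\quad{*}111,\quad0{*}01,\quad1{*}10,\quad01{*}0,\quad10{*}1,\quad001{*},\quad110{*}.$$
No square contains two of these edges. Each edge lies in three squares, so each of the 24 squares contains exactly one. All row sums equal 2.

To pass from $d$ to $4d$, split the coordinates into four blocks. Give an edge in block $j$ the product of two signs: its sign in the $d$-cube, and the sign of the edge traversed in the 4-cube by the vector of block parities. A square within one block is negative because of the first factor. A square across two blocks is negative because of the second. All row sums equal $2\sqrt d$, which completes the proof. ∎

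## References

1. D. J. Thouless, P. W. Anderson and R. G. Palmer, Phil. Mag. 35, 593 (1977).
2. G. Parisi and M. Potters, *Mean-field equations for spin models with orthogonal interaction matrices*, J. Phys. A 28, 5267 (1995).
3. M. Opper and O. Winther, Phys. Rev. E 64, 056131 (2001); J. Mach. Learn. Res. 6, 2177 (2005).
4. B. Çakmak and M. Opper, *Memory-free dynamics for the TAP equations of Ising models with arbitrary rotation invariant ensembles of random coupling matrices*, arXiv:1901.08583.
5. R. Dudeja, Y. M. Lu and S. Sen, *Universality of approximate message passing with semirandom matrices*, Ann. Probab. 51 (2023).
6. T. Wang, X. Zhong and Z. Fan, *Universality of approximate message passing algorithms and tensor networks*, Ann. Appl. Probab. 34 (2024).
7. N. Gorini, C. Jones, D. Kunisky and L. Pesenti, *Universality of first-order methods on random and deterministic matrices*, arXiv:2604.11729.
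8. B. Derrida, Y. Pomeau, G. Toulouse and J. Vannimenus, J. Physique 40, 617 (1979).
9. E. Marinari, G. Parisi and F. Ritort, J. Phys. A 27, 7647 (1994).
10. A. V. Lopatin and L. B. Ioffe, Phys. Rev. B 66, 174202 (2002).
11. Z. Fan and Y. Wu, arXiv:2105.02797; Z. Fan, Y. Li and S. Sen, arXiv:2202.09325.
12. OpenAI, *All-temperature pressure for orthogonally invariant Ising spin glasses*, preprint, github.com/openai/math (2026).
13. Z. Fan, T. Misiakiewicz, L. Wang and G. G. Wen, *Dynamical mean-field limit and replica-symmetric free energy for the orthogonally-invariant SK model*, arXiv:2607.10102.
14. A. Basak and S. Mukherjee, *Universality of the mean-field for the Potts model*, Probab. Theory Relat. Fields 168 (2017).
15. A. Guionnet and M. Maïda, J. Funct. Anal. 222, 435 (2005).
16. J.-C. Mourrat, *Nonconvex interactions in mean-field spin glass models*, Probab. Math. Phys. 2 (2021).
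17. R. Bhatia, *Matrix Analysis* (Springer, 1997).
18. D. Guo, S. Shamai and S. Verdú, IEEE Trans. Inf. Theory 51, 1261 (2005); M. Payaró and D. P. Palomar, ibid. 55, 3613 (2009).
19. E. Friedgut, with an appendix by J. Bourgain, J. Amer. Math. Soc. 12, 1017 (1999).
20. M. Talagrand, Geom. Funct. Anal. 6, 587 (1996).
21. P. Brass, H. Harborth and H. Nienborg, J. Graph Theory 19, 17 (1995).
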